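# Optimal Symmetric Aggregation of Conformity Scores: Statistically Cheap, Computationally Expensive

Claude

*Autonomous unpublished manuscript*

## Abstract

Symmetric aggregated conformal prediction merges $K$ nonconformity scores through $\sum_k\phi(s_k)$, with $\phi$ monotone. We determine how much calibration data is needed to come within $\varepsilon$ of the smallest set size that any $\phi$ achieves, while keeping finite-sample coverage. Let $W$ be the disagreement between the models, in units of the resolution at which scores are compared. The answer is $\Theta(W/\varepsilon^2)$, for any number of models and any dependence between them. Competing with all symmetric monotone aggregators takes $\Theta(W^{K-1}/\varepsilon^2)$ points.

Polynomial-time methods lie in between. A semidefinite program needs $\tilde O(W^{\lceil K/2\rceil}/\varepsilon^2)$ points. No polynomial-time method can lower the exponent below $(K-1)/2$ under the standard random XOR hypothesis, or below $K/2$ under a variant for which we prove low-degree and sum-of-squares lower bounds. For regularly distributed scores, the minimax excess size is $n^{-1/2}$ up to logarithms for every $K$. Under the standard hypothesis, the best polynomial-time rate is $n^{-2/(K+O(1))}$.

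## 1 Introduction

A prediction that informs a decision should come with a reliable statement of its uncertainty. Conformal prediction (CP) provides one. It turns a nonconformity score and an exchangeable calibration sample into a set that covers the label with prescribed probability (Vovk et al., 2005). How small that set is depends on the score.

When several models are available, their scores can be combined. Luo and Zhou (2025) use weighted averages, and Ochoa Rivera et al. (2025) use multivariate quantiles. The SACP method of Alami, Zakharia and Ben Taieb (2025) uses a symmetric function. Its authors single out the class $\mathcal F_{\rm agg}$ of sums $\sum_k\phi(s_k)$ and pose the problem of minimizing set size over it. They regard that problem as intractable and search only over power functions. As future work they propose learning the aggregator with symmetric neural networks and studying dependence between the models.

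This leaves two questions. *How much data does the optimal aggregator cost? Can an efficient algorithm match it at that cost?*

Existing theory treats finite or parametric families of scores, or bounds the error by a complexity term that must then be evaluated (Bai et al., 2022; Yang and Kuchibhotla, 2024; Liang et al., 2024). The class $\mathcal F_{\rm agg}$ has infinite VC dimension already for $K=2$. Our contributions are as follows.

- We introduce **Relaxed Aggregated Conformal Prediction (RACP)**, which has finite-sample coverage and competes with all of $\mathcal F_{\rm agg}$. Its calibration cost is optimal, linear in the model disagreement, and independent of $K$.
- We show that this property is lost as soon as two such sums are combined. A second latent feature makes the problem as costly as learning an arbitrary symmetric monotone aggregator.
- We show that the curse of dimensionality returns for polynomial-time methods, with half the exponent. This lower bound is conditional. It covers every efficient method, whatever the form of its output.

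## 2 Background

We observe i.i.d. calibration pairs $(X_i,Y_i)_{i\le n}$ and an independent test input from the same law. The $K\ge2$ trained models define a fixed score vector $s(x,y)\in\mathbb R^K$, which may include a fixed normalization. Set size $|C|$ is measured by a probability measure $\nu$ on $\mathcal Y$, such as normalized cardinality or length. We fix $\alpha\in(0,1/4]$.

**Coverage and size.** Let $P$ be the law of $s(X,Y)$. Let $Q$ be the law of $s(X,\tilde Y)$, where $\tilde Y\sim\nu$ is independent of $X$. The prediction set $\{y:s(x,y)\in A\}$ then has coverage $P(A)$ and expected size $Q(A)$.

A *method* maps the calibration data and the test input to a possibly randomized set $\hat C$. It is *valid* if $\mathbb P(Y_{\rm test}\in\hat C)\ge1-\alpha$.

**Aggregators.** All aggregators are continuous and coordinatewise nondecreasing. We consider three nested classes:

- $\mathcal F_{\rm agg}$, the functions $\Phi(s)=\sum_k\phi(s_k)$;
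- $\mathcal F_2$, the functions $F(\Phi_1,\Phi_2)$ with $\Phi_1,\Phi_2\in\mathcal F_{\rm agg}$ and $F$ nondecreasing, that is, monotone Deep Sets (Zaheer et al., 2017) with two latent features;
- $\mathcal F_{\rm sym}$, all symmetric aggregators.

With $\mathbf 1=(1,\dots,1)$, the oracle size at resolution $\delta\ge0$ is

$$L_\delta(\mathcal F)=\inf\big\{Q(A+\delta\mathbf 1):\ A=\{f\le t\},\ f\in\mathcal F,\ t\in\mathbb R,\ P(A)\ge1-\alpha\big\}.$$

Thus $L_0$ is the size achieved by the best aggregator when the distribution is known. For $\delta>0$, the oracle is also charged for labels that it would accept if their scores were lower by $\delta$.

**Disagreement.** A problem has disagreement at most $\Delta$ if $\max_ks_k-\min_ks_k\le\Delta$ always. Scores in $[0,1]$ have $\Delta\le1$. For absolute residuals, any bound on the range of the $K$ point predictions will do. We write $W=\Delta/\delta$ and take it to be an integer.

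**Definition 2.1.** A method is *$\varepsilon$-competitive with $\mathcal F$* if, on every problem with disagreement at most $\Delta$, it is valid and $\mathbb E|\hat C|\le L_\delta(\mathcal F)+\varepsilon$. It is *efficient* if, for fixed $K$, it runs in time polynomial in $n$ and $W$.

**Why a resolution.** Theorem 3.4 shows that no distribution-free guarantee is possible with $\delta=0$. If the scores lie on a lattice of spacing greater than $\delta$, as ranks do, then $L_\delta=L_0$. Section 3.3 treats $\delta=0$ for continuous scores. Table 1 summarizes the results.

| Competitor | Computation | $\varepsilon^2\times$ calibration size | Excess size, regular scores |
|---|---|---|---|
| $\mathcal F_{\rm agg}$ | unrestricted, optimal | $W$ | $n^{-1/2}$ |
| $\mathcal F_{\rm agg}$ | efficient, achieved | $W^{\lceil K/2\rceil}$ | $n^{-1/(\lceil K/2\rceil+2)}$ |
| $\mathcal F_{\rm agg}$ | efficient, limit under Hypothesis 1 | $W^{(K-1)/2}$ | $n^{-2/(K+1)}$ |
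| $\mathcal F_{\rm agg}$ | efficient, limit under Hypothesis 2 | $W^{K/2}$ | $n^{-2/(K+2)}$ |
| $\mathcal F_2$ or $\mathcal F_{\rm sym}$ | unrestricted, optimal | $W^{K-1}$ | $n^{-1/K}$ |

*Table 1: The cost of optimal aggregation. Logarithms and arbitrarily small losses in exponents are omitted.*

## 3 The RACP Method

RACP takes a class $\mathcal G$ of functions $g:\mathbb R^K\to[0,1]$, read as probabilities of accepting a label. It has two steps, each using half of the calibration data.

The first step fits a rule. Write $Pg=\int g\,dP$ and

$$J(g)=Qg+\alpha^{-1}(1-\alpha-Pg)_+ .$$

Estimate $P$ from the first $n_1=\lfloor n/2\rfloor$ pairs. Estimate $Q$ from the same inputs with fresh labels drawn from $\nu$. Let $\hat g$ minimize the resulting estimate of $J$ over $\mathcal G$, to within $1/n$.

The second step is split CP with the score

$$V(s,U)=\frac{(U-\hat g(s))_+}{1-\hat g(s)},$$

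where $0/0=0$ and each example has its own $U\sim{\rm Unif}[0,1]$. Let $\hat\tau$ be the $\lceil(1-\alpha)(n_2+1)\rceil$-th smallest score among the remaining $n_2$ pairs, or $1$ if that index exceeds $n_2$. The output is

$$\hat C=\{y:V(s(X_{\rm test},y),U_{\rm test})\le\hat\tau\}.$$

**Theorem 3.1.** *RACP is valid for exchangeable data. For i.i.d. data and $n\ge2$,*

$$\mathbb E|\hat C|\le\inf_{g\in\mathcal G}J(g)+\frac4\alpha\big({\rm dev}(\mathcal G)+n^{-1/2}\big).$$

*Here ${\rm dev}(\mathcal G)=\max_{\Pi\in\{P,Q\}}\mathbb E\sup_{g\in\mathcal G}|\hat\Pi g-\Pi g|$, and $\hat\Pi$ is the empirical measure from the first step.*

The classes we use exploit the fact that a monotone aggregator has a decision to make only in one narrow window of scores.

**Definition 3.2.** Let $z=\lfloor s/\delta\rfloor$, coordinatewise. For $a\in\mathbb Z\cup\{\pm\infty\}$ and a table $T:\mathbb Z_{2W}^K\to[0,1]$, the *window rule* is

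$$g_{a,T}(s)=\begin{cases}1,&\max z\le a,\\ T(z\bmod 2W),&\min z\le a<\max z,\\ 0,&a<\min z.\end{cases}$$

A table is *additive* if $T(z)=\mathbb 1\{\sum_k\psi(z_k)\le t\}$ for some $\psi:\mathbb Z_{2W}\to\mathbb R$ and some $t$.

**Proposition 3.3.** *Let $A$ be a sublevel set of a function in $\mathcal F_{\rm agg}$. Some window rule with an additive table satisfies $\mathbb 1_A\le g_{a,T}\le\mathbb 1_{A+\delta\mathbf 1}$ on all score vectors with disagreement at most $\Delta$.*

**Remark 1.** The split costs only a constant factor. Our lower bounds also apply to methods that do not split the data, and to methods that know the law of $X$.

### 3.1 Theoretical analysis

We first allow unlimited computation. All proofs are in Appendix A.

**Theorem 3.4 (Statistical cost).** *Let $\varepsilon\le1/24$. The least $n$ at which some method is $\varepsilon$-competitive with $\mathcal F$ is:*

1. *$\Theta(W/\varepsilon^2)$ for $\mathcal F=\mathcal F_{\rm agg}$ and $W\ge180$, with constants depending only on $\alpha$;*
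2. *$\Theta(W^{K-1}/\varepsilon^2)$ for $\mathcal F\in\{\mathcal F_2,\mathcal F_{\rm sym}\}$ and $W\ge30K(K+1)$, with constants depending only on $\alpha$ and $K$.*

**Remark 2.** For $\Delta=1$, the hard problems here and in Theorem 3.7 are three-class problems with the usual scores $1-\hat\mu^{(k)}_y(x)$, where $\hat\mu^{(k)}(x)$ is a probability vector.

### 3.2 Polynomial-time aggregation

The method behind part 1 searches over all additive tables. Replacing them by a convex set of matrices makes the first step a family of semidefinite programs.

**Theorem 3.5 (Efficient aggregation).** *For $W\ge2$, an efficient version of RACP is $\varepsilon$-competitive with $\mathcal F_{\rm agg}$ using $n=O_{\alpha,K}(W^{\lceil K/2\rceil}\log^2W/\varepsilon^2)$ points.*

To show that the exponent must grow like $K/2$, we use a hardness assumption. An *XOR instance* is a list of $M$ equations $\prod_{v\in e}x_v=\sigma_e$ in variables $x_v\in\{\pm1\}$. An *ensemble* is a distribution on the list of tuples $e$. A *refuter* for an ensemble is a randomized polynomial-time algorithm with two properties:

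- It accepts, with probability at least $3/4$, every instance supported by the ensemble in which $3/4$ of the equations can be satisfied.
- It rejects, with probability at least $3/4$, a $1-o(1)$ fraction of the instances whose tuples come from the ensemble and whose signs are independent and uniform.

**Hypothesis 1 (Random XOR).** For $r\ge3$ and $\kappa<r/2$, there is no refuter for $\lceil N^\kappa\rceil$ uniformly random $r$-tuples on $N$ variables.

This is the usual conjectured threshold for refuting random XOR; see Barak and Moitra (2016) and Daniely (2016).

A monotone aggregator is free to decide only among incomparable score vectors. An XOR instance must therefore be placed inside an antichain, such as the set $\Lambda$ of tuples in $\{0,\dots,N-1\}^K$ whose sum equals the most frequent value. Spending one model on balancing the sum gives the exponent $(K-1)/2$. This is also the scale at which independent samples from $\Lambda$ start to collide. The next construction passes that barrier.

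Let $K\ge3$, $1<\kappa<K/2$ and $\gamma=K/2-\kappa$. A tuple $e\in\Lambda$ involves the $K$ variables $(i,e_i)$. A *circuit* is a minimal nonempty set of tuples in which every variable occurs an even number of times. The *antichain ensemble* keeps each tuple of $\Lambda$ independently with probability $N^{\kappa-K+1}$. It then deletes all tuples that lie in a kept circuit of size at most $4/\gamma$.

**Proposition 3.6.** *Let $d=N^{\gamma/(2K)}$. With probability $1-o(1)$, the antichain ensemble has at least $N^\kappa/(2K)$ tuples, and in every set of $m$ of them, $1\le m\le d$, more than $\gamma m/2$ variables occur an odd number of times. On this event:*

1. *signs generated by a uniformly random assignment, with or without independent noise, have the same moments as uniform signs up to degree $d$;*
2. *for any signs, a sum-of-squares proof of unsatisfiability needs degree $\Omega(\gamma d)$.*

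These are the main kinds of unconditional evidence known for Hypothesis 1. They motivate the following variant, which is new and less tested.

**Hypothesis 2 (Antichain XOR).** For $K\ge3$ and $1<\kappa<K/2$, there is no refuter for the antichain ensemble.

**Theorem 3.7 (Computational cost).** *Fix $K\ge3$, and let $W^{-O(1)}\le\varepsilon\le1/(70\sqrt K)$. No efficient method is $\varepsilon$-competitive with $\mathcal F_{\rm agg}$ for all large $W$ using $n\le W^\kappa/\varepsilon^2$ points, in either of these cases:*

1. *$\kappa<(K-1)/2$ and Hypothesis 1 holds;*
2. *$\kappa<K/2$ and Hypothesis 2 holds.*

For even $K$, under Hypothesis 2, the efficient cost is therefore $W^{K/2+o(1)}/\varepsilon^2$. This is the geometric mean of the two costs in Theorem 3.4. When the number of models grows, efficient methods can lose everything.

**Corollary 3.8.** *Assume Hypothesis 1, let $W=30K^2(K+1)$, and fix $c>0$. No valid method running in time polynomial in $K$ achieves $\mathbb E|\hat C|\le1-\alpha-c$ on all two-label problems with $L_\delta(\mathcal F_{\rm agg})\le1/2$.*

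In these problems the oracle needs only one label on average, while size $1-\alpha$ is achieved by ignoring the data.

### 3.3 Regular scores

Call a problem *$B$-regular* if its scores lie in $[0,1]^K$ and

$$\Pi\big((A+\delta\mathbf 1)\setminus A\big)\le B\delta$$

for $\Pi\in\{P,Q\}$, all $\delta>0$ and all sublevel sets $A$ of aggregators. This extends the usual bounded-density assumption on a single score. It holds with $B=Kb$ if $P$ and $Q$ have densities bounded by $b$, and it also allows perfectly dependent models.

The *excess* of a valid method is the supremum of $\mathbb E|\hat C|-L_0(\mathcal F)$ over $B$-regular problems. Here efficient means polynomial in $n$.

**Theorem 3.9 (Rates against the exact oracle).** *Fix $B\ge23$ and let $n\ge2$.*

1. *For $\mathcal F_{\rm agg}$, the minimax excess lies between $cn^{-1/2}$ and $Cn^{-1/2}\log^{3/2}n$, with $c,C$ independent of $K$.*
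2. *For $\mathcal F_2$ and $\mathcal F_{\rm sym}$ with $K\ge3$, it lies between $c_Kn^{-1/K}$ and $C_K(\log n/n)^{1/K}$.*
3. *For $\mathcal F_{\rm agg}$, an efficient method has excess $O(n^{-1/(\lceil K/2\rceil+2)}\log n)$.*
4. *For $\mathcal F_{\rm agg}$ and $K\ge3$, no efficient method has excess $O(n^{-a})$ with $a>2/(K+1)$ under Hypothesis 1, or with $a>2/(K+2)$ under Hypothesis 2.*

## 4 Related Work

Yang and Kuchibhotla (2024) and Liang et al. (2024) construct valid sets after selecting a model for small size. Bai et al. (2022) learn a set-valued rule and then recalibrate it, and RACP follows that pattern. Zeng et al. (2025) bound the coverage lost by tuning on the calibration data. Gao et al. (2025a,b) study volume optimality against families of finite VC dimension and prove hardness for outputting a near-optimal ball. We know of no earlier result that quantifies the extra calibration data needed by arbitrary efficient aggregation methods.

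The statistical contrast has a counterpart in regression. Isotonic regression in $K$ variables has rate $n^{-1/K}$ up to logarithms (Han et al., 2019), while additive isotonic regression avoids this curse (Mammen and Yu, 2007). Our results assume no additive model for the data and no bound on $\phi$.

The closest work on computation is that of Daniely, Linial and Shalev-Shwartz (2013). They prove a sample-size gap for halfspaces over 3-sparse vectors, and we use their idea of turning an improper learner into a refuter. Their upper and lower exponents differ by $1/2$, as ours do for odd $K$ under Hypothesis 2. The link between parity and majority goes back to Feige (2002). Theorem 3.5 combines our window rules with the low norm of threshold matrices, used by Hazan et al. (2012), and the max-norm bound of Srebro and Shraibman (2005). Corollary 3.8 applies our embedding to a theorem of Daniely (2016).

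The new ingredients are the reduction to a window, the embedding of unrestricted weights into a single monotone function, and Proposition 3.6. The exponent in that proposition is optimal, because every $K$-uniform hypergraph with $CN^{K/2}\log N$ edges on $N$ vertices has a circuit of logarithmic size (Naor and Verstraëte, 2008). Expansion alone does not guarantee hardness (Błasiok et al., 2026), so Hypothesis 2 is stated only for our random ensemble.

## 5 Conclusion

The optimization problem of Alami et al. can be solved with an amount of data governed by the disagreement between the models, regardless of their number. Under the random XOR hypothesis, every efficient method needs a power of the disagreement that grows like $K/2$. This includes any efficiently trained neural aggregator.

Three gaps remain in our results. The exact exponent for even $K$ relies on Hypothesis 2, and Hypothesis 1 gives it only to within $1/2$. For odd $K$ our algorithm loses a further $1/2$. For regular scores, the efficient exponent is determined only in the form $2/(K+O(1))$. We report no experiments.

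## A Proofs of results

**Notation.** Let $\mathfrak R(\mathcal G)=\mathbb E\sup_g n_1^{-1}\sum_i\epsilon_ig(S_i)$ be the Rademacher average on $n_1$ points. We use the following standard facts (Boucheron et al., 2005).

- If $\mathcal G$ contains a constant, its expected uniform deviation is at most $4\mathfrak R(\mathcal G)$.
- A class of VC dimension $v$ has $\mathfrak R=O(\sqrt{v/n_1})$ and at most $(n_1+1)^v$ traces on the sample.
- A set of $S$ vectors of Euclidean norm at most $b$ has $\mathfrak R\le b\sqrt{2\log S}/n_1$ (Massart's lemma).
- Pointwise maxima or minima of two classes have average at most the sum of the two averages. This follows from contraction and $\max(f,g)=(f+g+|f-g|)/2$.

### A.1 Upper bounds

**Proof of Theorem 3.1.** Condition on the first step. The remaining calibration scores and the test score are exchangeable, which gives validity.

For $\tau\in[0,1]$, we have $V\le\tau$ exactly when $U\le\hat g+\tau(1-\hat g)$. Hence

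$$\mathbb E|\hat C|\le\mathbb E\,Q\hat g+\mathbb E\hat\tau .$$

Put $\beta=1-P\hat g$. Then $\mathbb P(V>\tau)=\beta(1-\tau)$. So $V$ is stochastically dominated by $(1-U'/\beta')_+$, where $U'$ is uniform and $\beta'=\max(\alpha,\beta)$.

Let $Z$ be the $\lfloor\alpha(n_2+1)\rfloor$-th smallest of $n_2$ uniforms, with $Z=0$ if that index is zero. Then $\hat\tau$ is stochastically dominated by

$$(1-Z/\beta')_+\le\frac{(\beta-\alpha)_++|Z-\alpha|}{\alpha}.$$

The mean and variance of the beta law give $\mathbb E|Z-\alpha|\le2/\sqrt{n_2}$. Therefore $\mathbb E|\hat C|\le\mathbb EJ(\hat g)+2/(\alpha\sqrt{n_2})$. Finally, approximate empirical minimization gives

$$\mathbb EJ(\hat g)\le\inf_{\mathcal G}J+2(1+1/\alpha)\,{\rm dev}(\mathcal G)+1/n.\qquad∎$$

**Proof of Proposition 3.3.** Since $s-\delta\mathbf 1\le\delta z\le s$, every sublevel set $A$ of an aggregator satisfies

$$\mathbb 1_A(s)\le\mathbb 1_A(\delta z)\le\mathbb 1_{A+\delta\mathbf 1}(s).\tag{1}$$

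Let $a=\sup\{j\in\mathbb Z:\delta j\mathbf 1\in A\}$. By monotonicity, $\delta z\in A$ if $\max z\le a$, and $\delta z\notin A$ if $\min z>a$.

In the remaining case, $\max z-\min z\le W$ forces every coordinate into $\{a-W+1,\dots,a+W\}$. These integers are distinct modulo $2W$. Setting $\psi(j\bmod 2W)=\phi(\delta j)$ on them gives $g_{a,T}(s)=\mathbb 1_A(\delta z)$. ∎

We record two consequences. First, if $\mathbb 1_A\le g\le\mathbb 1_{A+\delta\mathbf 1}$ and $P(A)\ge1-\alpha$, then $J(g)\le Q(A+\delta\mathbf 1)$. So $\inf_{\mathcal G}J\le L_\delta$ for each class used below.

Second,

$$g_{a,T}=\max\big(\mathbb 1\{\max z\le a\},\ \min(\mathbb 1\{\min z\le a\},T)\big),$$

and both indicator families have VC dimension one. Hence the window rules with tables in a class $\mathcal T$ satisfy

$${\rm dev}=O\big(\mathfrak R(\mathcal T)+n^{-1/2}\big),\tag{2}$$

where $\mathfrak R(\mathcal T)$ is the larger of the averages under $P$ and $Q$.

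**Proof of Theorem 3.4, upper bounds.** An additive table is a halfspace in the vector of counts of the $2W$ residues. These tables have VC dimension at most $2W+1$, whatever $K$ is. Part 1 follows from (2) and Theorem 3.1.

For part 2, use the rules $\mathbb 1_A(\delta z)$ of (1). A shattered set of vectors $z$ is an antichain, so it meets each line $z+\mathbb Z\mathbf 1$ at most once. Each line that can occur has a representative with minimum $0$ and maximum at most $W$. The VC dimension is thus at most $K(W+1)^{K-1}$. ∎

**Proof of Theorem 3.5.** View a table as a matrix. Its rows are indexed by the first $\lceil K/2\rceil$ residues and its columns by the others. Both dimensions are at most $D=(2W)^{\lceil K/2\rceil}$.

Put $\lambda=1+\log_2D$. Let $\mathcal T$ consist of the matrices with entries in $[0,1]$ of the form $T_{ij}=\langle u_i,v_j\rangle$, where $\|u_i\|^2,\|v_j\|^2\le\lambda$.

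Every additive table lies in $\mathcal T$. To see this, sort its rows by their partial sums of $\psi$. Each column is then the indicator of an initial segment. That segment is a disjoint union of dyadic blocks, at most one of each length. Let $v_j$ indicate these blocks, and let $u_i$ indicate the dyadic blocks of length at most $D$ that contain row $i$.

By Grothendieck's inequality, $\mathcal T$ lies in $2\lambda$ times the convex hull of the rank-one sign matrices. There are at most $4^D$ of these. Massart's lemma gives $\mathfrak R(\mathcal T)=O(\lambda\sqrt{D/n})$, and the sample bound follows from (2) and Theorem 3.1.

Only $O(n)$ values of $a$ give different empirical objectives. For each, minimizing over $\mathcal T$ is a bounded, strictly feasible semidefinite program of size polynomial in $n$ and $D$. ∎

**Proof of Theorem 3.9, upper bounds.** Regularity gives $L_\delta\le L_0+B\delta$. For part 3, apply the preceding proof with $\Delta=1$ and $W\asymp n^{1/(\lceil K/2\rceil+2)}$.

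For parts 1 and 2 we chain over resolutions. Consider a family of sets, each of mass at most $b$, with at most $S$ traces on any sample. Let $E$ be its expected uniform deviation, and put $\omega=8\log(2S)/n_1$. Symmetrization, Massart's lemma and Jensen's inequality give $E\le\sqrt{\omega(b+E)}$. Hence

$$E\le\sqrt{\omega b}+\omega.\tag{3}$$

Let $g^A_j(s)=\mathbb 1_A(2^{-j}\lfloor2^js\rfloor)$, and let $\mathcal G_j$ be the class of these rules. As above, its VC dimension is at most $v_j=2^j+2$ for $\mathcal F_{\rm agg}$, and at most $v_j=K(2^j+1)^{K-1}$ for $\mathcal F_{\rm sym}$.

We have $\mathbb 1_A\le g_j^A\le g^A_{j-1}\le\mathbb 1_{A+2^{1-j}\mathbf 1}$. So the differences $g^A_{j-1}-g^A_j$ indicate sets of mass at most $2^{1-j}B$, with at most $(n_1+1)^{2v_j}$ traces. By (3),

$${\rm dev}(\mathcal G_m)\lesssim\sqrt{\frac{v_0}n}+\sum_{j=1}^m\left(\sqrt{\frac{B2^{-j}v_j\log n}{n}}+\frac{v_j\log n}{n}\right).$$

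Run RACP with $\mathcal G_m$, for which $\inf J\le L_0+B2^{-m}$. Take $2^m\asymp\sqrt n$ for part 1 and $2^m\asymp(n/\log n)^{1/K}$ for part 2. ∎

### A.2 Proof of Proposition 3.6

The *pattern* of an ordered family of $m$ distinct tuples records, in each coordinate, which of them agree. There are at most $m^{Km}$ patterns. A pattern determines the $m\times v$ incidence matrix between the tuples and their $v$ variables.

Suppose that at most $b$ variables occur an odd number of times. All others occur at least twice, so $v\le(Km+b)/2$.

Suppose also that the matrix has rank $q$ over $\mathbb F_2$. Its real rank is then at least $q$. Membership of the tuples in $\Lambda$ is a real linear system with this matrix, whose unknowns are the $v$ coordinate values. It has at most $N^{v-q}$ solutions in $\{0,\dots,N-1\}^v$.

For $m\le d$, the expected number of such families among the kept tuples is therefore at most

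$$m^{Km}N^{(Km+b)/2-q}N^{(\kappa-K+1)m}\le N^{\,b/2+m-q-\gamma m/2}.\tag{4}$$

A circuit has $b=0$ and $q=m-1$, so (4) becomes $N^{1-\gamma m/2}$. The expected number of deleted tuples is thus $O(N)=o(N^\kappa)$. The number kept is binomial with mean at least $N^\kappa/K$, since $|\Lambda|\ge N^{K-1}/K$. This proves the claim about the number of tuples.

The expected number of circuits with $4/\gamma<m\le d$ is $O(1/N)$. So with probability $1-o(1)$, every remaining set of $m\le d$ tuples has $q=m$. For $q=m$ and $b=\gamma m/2$, the bound (4) is $N^{-\gamma m/4}$. Its sum over $m\ge1$ tends to zero, which proves the claim about odd occurrences.

For item 1, any product of between $1$ and $d$ distinct signs contains some variable to an odd power. It therefore has mean zero.

For item 2 we use the theorem of Grigoriev (2001) and Schoenebeck (2008): if no contradiction can be derived by multiplying XOR equations while keeping at most $w$ variables in each line, then sum-of-squares refutations need degree $\Omega(w)$. Each line of a derivation is the product of a set of input equations. A contradiction needs more than $d$ of them. The first line that uses more than $d/2$ uses at most $d$, and so contains more than $\gamma d/4$ variables. ∎

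### A.3 Lower bounds

Rescaling the scores, we may take $\Delta=1$. One construction gives all the lower bounds.

**The hard problems.** Fix $2\le k\le K$, $N\ge1$ and $\theta\in(0,1]$. Let $H$ be a list of $M$ tuples in $\{0,\dots,N-1\}^k$, all with the same sum.

The input is $X=(e,u)$. With probability $\theta$, $e$ is a uniform entry of $H$, and otherwise it is a blank symbol $*$. Repeated entries count as different inputs. The variable $u$ is independent and uniform on $[0,1]$. The labels are $0$, $+$ and $-$.

Define offsets

$$o_i^+=k-1+i\ \ (i\le k),\qquad o_i^-=i-1\ \ (i<k),\qquad o_k^-=k^2+k-1 .$$

They are distinct, none equals $k-1$, and $\sum_io_i^+=\sum_io_i^-$. Define *levels*

$$\ell_i^\pm(e)=o_i^\pm N+e_i\ \ (i\le k),\qquad \ell_i^\pm(e)=(k-1)N\ \ (k<i\le K).$$

They lie in $\{0,\dots,R-1\}$, where $R=k(k+1)N$. Their sum over $i$ is a number $t$ that depends on neither $e$ nor the sign.

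With $h=1/(10R)$, the scores are

$$s_i((e,u),\pm)=0.8+h\big(\ell_i^\pm(e)+u/3\big)\quad(e\in H),$$

$$s_i((*,u),+)=0.7+u/20,\qquad s_i((*,u),-)=0.95+u/20,$$

$$s_i(x,0)=2-s_i(x,+)-s_i(x,-)\in[0.2,0.4].$$

Thus $1-s_i(x,\cdot)$ is a probability vector.

Let $\chi:H\to\{+,-\}$, and set $\chi(*)=+$. We say that $\mathcal F$ *realizes* $\chi$ if it has a sublevel set $A$ such that, for every $\delta\in[0,h/3]$ and every input, $A+\delta\mathbf 1$ accepts exactly the labels $0$ and $\chi(e)$. A *sign rule* is a map $\chi(e)={\rm sign}\sum_{i\le k}w_i(e_i)$, with arbitrary real weights and nonzero sums.

**Lemma A.1.**

1. *$\mathcal F_{\rm agg}$ realizes every sign rule.*
2. *If the entries of $H$ are distinct, $\mathcal F_2$ realizes every $\chi$.*
3. *If $\theta=h$ and the label is independent of $u$ given $e$, the problem is $23$-regular.*

*Proof.* (1) Scale the weights so that $|w_i|\le1/(3k)$. For $0\le\ell<R$, let $\phi$ be constant on the interval $0.8+h[\ell-\frac13,\ell+\frac13]$. Its value there is $\ell\mp w_i(j)$ if $\ell=o_i^\pm N+j$ with $0\le j<N$, and $\ell$ otherwise. Set $\phi=-1$ up to $0.75$ and $\phi=R$ from $0.9$ on, and interpolate linearly. This function is continuous and nondecreasing.

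For $e\in H$, the label $\pm$ has aggregated score $t\mp\sum_iw_i(e_i)$. The label $0$ has score $-K$, as does the label $+$ at a blank input. The label $-$ at a blank input has score $KR>t$. None of these values changes when the scores are lowered by at most $h/3$. So $A=\{\Phi\le t\}$ realizes $\chi$.

(2) Choose weights of the same magnitude so that the sums $a_e=\sum_iw_i(e_i)$ are positive and distinct. Let $\Phi_1$ and $\Phi_2$ be the aggregators built above from $w$ and $-w$. The pair $(\Phi_1,\Phi_2)$ sends $(e,\pm)$ to $(t\mp a_e,\,t\pm a_e)$. These $2M$ points are pairwise incomparable.

Let $I$ be the set of images of the pairs $(e,\chi(e))$, and take

$$A=\Big\{\min_{c\in I}\max(\Phi_1-c_1,\Phi_2-c_2)\le0\Big\}.$$

Of the $2M$ points, $A$ accepts exactly those in $I$. It also accepts $(-K,-K)$ and rejects $(KR,KR)$.

(3) Given $e$ and the label, the score vector is $s^0+r\mathbf 1$ with $r$ uniform on an interval. The interval has length at least $h/3$ for $e\in H$, and at least $1/20$ for $e=*$. The values of $r$ for which the vector lies in $(A+\delta\mathbf 1)\setminus A$ form an interval of length at most $\delta$. The total mass is therefore at most $(3\theta/h+20)\delta=23\delta$. ∎

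We now specify the labels. Fix $\rho\in(0,1]$ and $0<\varepsilon\le\theta\rho/24$, and put

$$\eta=\frac{6\varepsilon}{\theta\rho}\le\frac14,\qquad p=\frac{\alpha}{1-6\varepsilon}\le\frac13 .$$

For hidden signs $\sigma\in\{\pm1\}^M$, with $\sigma_*=0$, let

$$\mathbb P(Y=\pm\mid X)=p(1\pm\eta\sigma_e),\qquad\mathbb P(Y=0\mid X)=1-2p .$$

Neither the scores nor the law of $X$ depend on $\sigma$. Given a method, let $q_y=\mathbb 1\{y\notin\hat C\}$. With $e$ taken from the test input, define

$$\Gamma(\sigma)=\mathbb E\big[\sigma_e(q_--q_+)\mid e\ne*\big].$$

This measures how well the prediction sets predict the hidden signs.

**Lemma A.2.** *Let $\xi=36n\varepsilon^2/(\rho^2\theta M)$.*

1. *Suppose that $\mathcal F$ realizes some $\chi$ with $M^{-1}\sum_e\sigma_e\chi(e)\ge\rho$. If the method is valid and $\mathbb E|\hat C|\le L_\delta(\mathcal F)+\varepsilon$ for some $\delta\in[0,h/3]$, then $\Gamma(\sigma)\ge\rho/2$.*
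2. *For any method and uniform $\sigma$, we have $\mathbb E\Gamma\le\sqrt{2\xi}$ and $\mathbb E|\Gamma|\le\sqrt{2\xi}+M^{-1/2}$.*

*Proof.* (1) The set realizing $\chi$ has size $2/3$ and miscoverage at most $p(1-\theta\eta\rho)=\alpha$. So $L_\delta\le2/3$, and the size guarantee gives $\mathbb E[q_0+q_++q_-]\ge1-3\varepsilon$. Since $1-2p\ge p$, validity gives

$$p(1-6\varepsilon)=\alpha\ge p\big(\mathbb E[q_0+q_++q_-]-\theta\eta\Gamma\big)\ge p(1-3\varepsilon-\theta\eta\Gamma).$$

Hence $\Gamma\ge3\varepsilon/(\theta\eta)=\rho/2$.

(2) Let $D_e$ be the number of $+$ labels minus the number of $-$ labels observed at entry $e$. Given the calibration data, the signs are independent, with means $m_e=\tanh(D_e\,{\rm artanh}\,\eta)$. In particular $|m_e|\le\min(1,\eta|D_e|)$.

Given $\sigma$, the variable $D_e$ has variance at most $n\theta/M$ and absolute mean at most $n\theta\eta/M$. Since $\xi=n\theta\eta^2/M$, we obtain

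$$\mathbb E|m_e|\le\min\big(1,\sqrt{\xi+\xi^2}\big)\le\sqrt{2\xi}.$$

Let $c_e\in[-1,1]$ be the mean of $q_--q_+$ at test entry $e$, given the data. It is a function of the data alone, and $\Gamma(\sigma)=\mathbb E[M^{-1}\sum_ec_e\sigma_e\mid\sigma]$. Given the data, $M^{-1}\sum_ec_e\sigma_e$ has mean $M^{-1}\sum_ec_em_e$ and variance at most $1/M$. Both bounds follow. ∎

**Proof of the lower bounds in Theorem 3.4 and in parts 1 and 2 of Theorem 3.9.** If $\mathcal F$ realizes every $\chi$, take $\rho=1$. Lemma A.2 then gives $1/2\le\sqrt{2\xi}$, that is,

$$n\ge\frac{\theta M}{288\,\varepsilon^2}\qquad\text{whenever }\varepsilon\le\theta/24.\tag{5}$$

For $\mathcal F_{\rm agg}$, take $k=2$ and $H=\{(j,N-1-j):0\le j<N\}$. Every $\chi$ on this list is a sign rule, and $M=N$. For $\mathcal F_2$ and $\mathcal F_{\rm sym}$, take $k=K$ and $H=\Lambda$, so that $M\ge N^{K-1}/K$.

For Theorem 3.4, set $\theta=1$ and $N=\lfloor W/(30k(k+1))\rfloor$. Then $\delta=1/W\le h/3$, and (5) gives both claims.

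For Theorem 3.9, set $\theta=h$ and $\delta=0$. Part 1 follows from (5) with $N=1$. For part 2, take $\varepsilon=h/24\asymp1/N$. Then (5) requires $n\ge c_KN^K$. This fails when $N$ is a large multiple of $n^{1/K}$, so the excess is greater than $h/24$. ∎

**Proof of Theorem 3.7 and part 4 of Theorem 3.9.** We turn a method that beats these bounds into a refuter. Take $k=K$.

*Step 1: placing the instance.* An instance from the antichain ensemble is already a list $H$ of tuples with a common sum. For Hypothesis 1 with $K\ge4$, take $r=K-1$. Append to each tuple the coordinate $(K-1)(N-1)-\sum_{i<K}e_i$, and replace $N$ by $KN$. For $K=3$, the claims under Hypothesis 1 follow from the statistical lower bounds.

In both cases, if $3/4$ of the equations can be satisfied, there are functions $x_i$ with values $\pm1$ such that

$$\frac1M\sum_e\sigma_e\prod_{i\le K}x_i(e_i)\ge\frac12.\tag{6}$$

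For an appended coordinate we take $x_K\equiv1$.

*Step 2: from parity to a sign rule.* For $x\in\{\pm1\}^K$ and uniform $b\in\{\pm1\}^K$,

$$\mathbb E_b\Big[\prod_ib_i\cdot{\rm sign}\Big(\tfrac12+\sum_ib_ix_i\Big)\Big]=\zeta\prod_ix_i,$$

where

$$\zeta=2^{1-K}\sum_{j\le K/2}(-1)^j\binom Kj=\pm\,2^{1-K}\binom{K-1}{\lfloor K/2\rfloor}.$$

This follows by substituting $b_ix_i$ for $b_i$. The standard bound on central binomial coefficients gives $|\zeta|\ge(2K)^{-1/2}$.

Set $\rho=|\zeta|/2$. Averaging over $b$ shows that, under (6), one of the sign rules $\pm\,{\rm sign}(\frac12+\sum_ib_ix_i(e_i))$ has correlation at least $\rho$ with $\sigma$. By Lemma A.1, $\mathcal F_{\rm agg}$ realizes it.

*Step 3: the refuter.* Given $(H,\sigma)$, we can sample from the hard problem, generating the bits of $u$ as the method reads them. Run the method $N$ times on independent calibration samples and test inputs with $e\ne*$. Estimate $\Gamma(\sigma)$ by the average of $\sigma_e(q_--q_+)$, and accept if the estimate exceeds $\rho/4$. The estimation error is below $\rho/8$ with probability $1-o(1)$, uniformly over instances.

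Under (6), Lemma A.2 gives $\Gamma\ge\rho/2$, so we accept. For uniform signs it gives $\Gamma\to0$ in probability, provided that

$$M\to\infty\qquad\text{and}\qquad n\varepsilon^2=o(\theta M).\tag{7}$$

If (7) holds and $n$ is polynomial in $N$, this algorithm is a refuter.

*Step 4: parameters.* Let $\kappa^*$ be $(K-1)/2$ under Hypothesis 1 and $K/2$ under Hypothesis 2. For any $1<\kappa'<\kappa^*$, the corresponding ensemble has $M\gtrsim N^{\kappa'}$ with probability $1-o(1)$. In the antichain case this is Proposition 3.6.

For Theorem 3.7, take $\theta=1$ and $W=30K(K+1)N$. The assumption on $\varepsilon$ implies $\varepsilon\le\rho/24$ and that $n$ is polynomial in $N$. Also $n\varepsilon^2=O(N^\kappa)$, so (7) holds for $\kappa'>\kappa$.

For Theorem 3.9, take $\theta=h$ and $\varepsilon=h\rho/24\asymp1/N$. A method with excess $O(n^{-a})$ reaches this accuracy with $n=O(N^{1/a})$. Then $n\varepsilon^2/\theta=O(N^{1/a-1})$. So (7) holds for a suitable $\kappa'$ whenever $a>1/(\kappa^*+1)$, which is the stated range. ∎

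**Proof of Corollary 3.8.** We use Theorem 1.3 of Daniely (2016), whose assumption follows from Hypothesis 1. It implies that, for fixed $\alpha,c'>0$, no polynomial-time learner achieves error at most $1/2-c'$ on all distributions on $\{\pm1\}^d\times\{\pm1\}$ on which some halfspace has error at most $\alpha$.

Take $K=k=N=d+1$. Encode $x\in\{\pm1\}^d$ by $e_i=(1+x_i)/2$ for $i\le d$ and $e_K=d-\sum_{i\le d}e_i$. Use the scores above with $u=0$, keeping only the labels $\pm$. Every halfspace is a sign rule, so Lemma A.1 gives $L_\delta(\mathcal F_{\rm agg})\le1/2$.

Predict the element of $\hat C$ if it is a singleton, and toss a coin otherwise. This classifier has expected accuracy

$$\tfrac12+\mathbb P(Y_{\rm test}\in\hat C)-\mathbb E|\hat C|\ge\tfrac12+c .$$

Fix the calibration sample and all random bits. With probability at least $c$, the resulting classifier has accuracy at least $1/2+c/2$. Repetition and hold-out validation then contradict Daniely's theorem. ∎
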